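# Second-order linear equations in Barron space: counterexamples and a corrected representation theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The manuscript [S] asserts that continuous solutions of elliptic and parabolic equations with VMO coefficients and Barron data are Barron functions, with explicit norm bounds. **Both of its main theorems are false as stated, so no proof at full strength exists.** We give counterexamples in every dimension $d\ge2$, with smooth compactly supported data and coefficients arbitrarily close to constants. We then give a short proof for coefficients independent of $x$, with stronger bounds that involve neither the dimension nor the ellipticity constants. Finally, we show that this restriction is necessary: for operators without first-order terms, a bound of this kind holds uniformly over all translates of the coefficients only if they are independent of $x$.

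## 1 Introduction and main results

### 1.1 Introduction

Functions in Barron space can be approximated by two-layer neural networks at a rate independent of the dimension (Barron, 1993; E et al., 2022). This raises the question of which partial differential equations turn Barron data into Barron solutions.

The closest earlier work is that of E & Wojtowytsch (2022a). They treat the heat and screened Poisson equations on $\mathbb R^d$ by observing that convolution with a Green's function only shifts the biases of a network. They stress the role of translation invariance and give counterexamples on bounded domains, as does Wojtowytsch (2026).

For variable coefficients, Chen et al. (2021) approximate solutions by Barron functions in $H^1$. Regularity results in *spectral* Barron spaces, under Fourier conditions on the coefficients, are due to Chen et al. (2026) and Ji & Wang (2026), among others.

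The manuscript [S] claims membership in the ReLU Barron space for coefficients that merely have vanishing mean oscillation (VMO). There is a known reason for doubt. Barron functions are Lipschitz, whereas solutions of elliptic equations with continuous coefficients need not be (Jin et al., 2009).

This paper makes three contributions, which form parts (a), (b) and (c) of Theorems 1 and 2.

1. **Counterexamples.** Both claims fail even on a ball, even for $C^2$ solutions, and even when the leading part is the Laplacian.
2. **A short proof of the valid case.** For coefficients independent of $x$, one estimate for a one-dimensional Gaussian gives more than the claimed bounds.
3. **Necessity of the restriction.** Any dependence on $x$ makes the claimed bound fail for some translate of the coefficients.

No result of [S] is used. Notation is collected in Appendix A.

### 1.2 Barron norm estimates for parabolic equations

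Let $d\ge2$ and $\mathscr D=(0,T)\times\mathbb R^d$ with $T<\infty$. Consider

$$
\mathcal Pu:=\partial_tu-\operatorname{div}(\mathbf A(t,x)Du)+q(t,x)u=f\quad\text{in }\mathscr D,\qquad u(0,\cdot)=g. \tag{1}
$$

**Assumptions 1.** *The coefficients are bounded and measurable, $q\ge0$, and $\mathbf A$ is symmetric with $\lambda I\le\mathbf A\le\Lambda I$ for some $\lambda>0$.*

**Definition 1.** *A function $u\in V_2(\mathscr D)$ is a weak solution of (1) if, for almost every $t$ and all $\Phi\in C_c^1([0,T]\times\mathbb R^d)$,*

$$
\int u(t)\Phi(t)+\int_0^t\!\!\int\big(-u\,\partial_s\Phi+\mathbf ADu\cdot D\Phi+qu\Phi\big)=\int g\,\Phi(0)+\int_0^t\!\!\int f\Phi. \tag{2}
$$

Theorem 1 of [S] also assumes that the coefficients are VMO and that $\Lambda$ bounds the Frobenius norm of $\mathbf A$. For $g\in\mathcal B\cap L_2$, $f\in\mathcal B\cap L_{(2d+2)/(d+4)}$ and a continuous weak solution of (1), it asserts

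$$
\|u(t)\|_{\mathcal B}\le2(1+\sqrt{\Lambda t})\|g\|_{\mathcal B}+2\Big(t+\tfrac{t^2}2+\sqrt\Lambda\big(\tfrac23t^{3/2}+\tfrac25t^{5/2}\big)\Big)\|f\|_{\mathcal B((0,t)\times\mathbb R^d)}. \tag{P}
$$

Write $\mathcal P^y$ for the operator with coefficients $\mathbf A(t,x+y)$ and $q(t,x+y)$.

**Theorem 1.** *The following statements concern operators satisfying Assumptions 1.*

*(a) Let $\varepsilon>0$ and let $k$ be an integer with $0\le k<(d-1)/2$. For each of the two types*

$$
\text{(I)}\ \ \mathbf A=I,\ \ \|q-1\|_{C^k}<\varepsilon,\qquad\qquad\text{(II)}\ \ q=1,\ \ \|\mathbf A-I\|_{C^{k+1}}<\varepsilon,
$$

*there are uniformly continuous coefficients on $\mathbb R^{1+d}$ and time-independent data $f,g\in C_c^\infty(\mathbb R^d)$ such that the weak solution is $C^2$, but $u(t)\notin\mathcal B(B_1)$ for every $t>0$.*

*(b) Suppose that $\mathbf A$ and $q$ depend only on $t$. Let $g\in\mathcal B(\mathbb R^d)\cap L_2(\mathbb R^d)$ and $f\in\mathcal B(\mathscr D)\cap L_p(\mathscr D)$ for some $1\le p<\infty$. Then a continuous weak solution satisfies*

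$$
\|u(t)\|_{\mathcal B}\le2\|g\|_{\mathcal B}+(2t+t^2)\|f\|_{\mathcal B((0,t)\times\mathbb R^d)},\qquad 0<t<T.
$$

*(c) Suppose there is a constant $C$ such that, for all $y\in\mathbb R^d$ and $f\in C_c^\infty(\mathscr D)$, the weak solution of $\mathcal P^yu=f$, $u(0)=0$ satisfies $\|u(t)\|_{\mathcal B}\le C\|f\|_{\mathcal B(\mathscr D)}$ for almost every $t$. Then $\mathbf A$ and $q$ are independent of $x$, up to null sets.*

Uniformly continuous functions are VMO, and smooth compactly supported functions are Barron by Proposition 1 below. Hence (a) with $k=0$ refutes Theorem 1 of [S] in every dimension $d\ge2$. The bound in (b) is (P) with all terms containing $\Lambda$ deleted.

### 1.3 Barron norm estimates for elliptic equations

Now consider

$$
\mathcal Lu:=-\operatorname{div}(\mathbf A(x)Du)+q(x)u=f\quad\text{in }\mathbb R^d. \tag{3}
$$

**Assumptions 2.** *The coefficients satisfy Assumptions 1, are independent of $t$, and $q\ge\kappa>0$.*

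**Definition 2.** *A weak solution of (3) is a function $u\in W_2^1(\mathbb R^d)$ that satisfies (3) in distributions.*

For VMO coefficients, $f\in\mathcal B\cap L_{2d/(d+2)}$ and a continuous weak solution, Theorem 2 of [S] asserts

$$
\|u\|_{\mathcal B}\le\bigg(\frac2\kappa+\frac{\sqrt{\pi\Lambda}\,\Gamma(\frac{d+1}2)}{\kappa^{3/2}\,\Gamma(\frac d2)}\bigg)\|f\|_{\mathcal B}. \tag{E}
$$

There $\Lambda$ bounds the squared Frobenius norm of $\mathbf A$. This normalization plays no role below.

**Theorem 2.** *The following statements concern operators satisfying Assumptions 2.*

*(a) For $\varepsilon,k$ as in Theorem 1 and each of the types (I) and (II), there are uniformly continuous coefficients and $f\in C_c^\infty(\mathbb R^d)$ such that the weak solution lies in $C_c^2(\mathbb R^d)$ but not in $\mathcal B(B_1)$.*

*(b) Suppose that $\mathbf A$ and $q$ are constant and $f\in\mathcal B(\mathbb R^d)\cap L_p(\mathbb R^d)$ for some $1\le p<\infty$. Then a continuous weak solution satisfies*

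$$
\|u\|_{\mathcal B}\le\frac2\kappa\|f\|_{\mathcal B}.
$$

*(c) Suppose there is a constant $C$ such that, for all $y\in\mathbb R^d$ and $f\in C_c^\infty(\mathbb R^d)$, the weak solution of the translated equation $\mathcal L^yu=f$ satisfies $\|u\|_{\mathcal B}\le C\|f\|_{\mathcal B}$. Then $\mathbf A$ and $q$ are constant almost everywhere.*

**Remark 1** (Scope). The hypotheses and constants in [S] are unchanged when the coefficients are translated. Thus (b) and (c) identify the largest translation-invariant class of operators (1) or (3) on which (P) or (E) holds. The solutions in (c) are continuous by the De Giorgi–Nash theorem, so the continuity hypothesis does not exclude them.

The parabolic operator of [S] may also have first-order coefficients in $L_1(\mathscr D)\cap L_\infty(\mathscr D)$. Zero is an admissible choice, and it is the only choice independent of $x$. Omitting these terms therefore loses nothing in (a) or (b). We prove (c) only without them.

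**Remark 2** (The gap in [S]). Lemma 2 of [S] claims that inserting piecewise constant coefficients into a constant-coefficient Green's function produces a weak solution. Take $\mathbf A=I$, $f=0$, $g>0$ and a piecewise constant $q(x)$. The formula, as used in Appendix K of [S], gives $e^{-tq(x)}(e^{t\Delta}g)(x)$. This function jumps wherever $q$ does, so it is not in $V_2(\mathscr D)$.

**Remark 3** (Comparison with earlier proofs). Part (b) needs none of the coefficient freezing, higher integrability, comparison estimates or network approximation theorems used in [S]. It is the bias-shifting argument of E & Wojtowytsch (2022a) with one added cancellation. We do not claim that it is shorter than their proof for the Laplacian. The cancellation uses the integrability of the data, which they do not assume, and removes their terms of order $\sqrt t$ and $\kappa^{-3/2}$.

## 2 Preliminaries

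### 2.1 Barron space

Let $\sigma(r)=\max(r,0)$. A *representation* of $h:\Omega\to\mathbb R$ is a formula

$$
h(x)=\int a\,\sigma(w\cdot x+b)\,d\mu\quad(x\in\Omega)
$$

whose *cost* $\int|a|(\|w\|+|b|)\,d\mu$ is finite. Here $a,w,b$ are measurable functions on a $\sigma$-finite measure space, and $\|\cdot\|$ may be either the Euclidean or the $\ell^1$ norm. The Barron norm $\|h\|_{\mathcal B(\Omega)}$ is the infimum of the costs.

This is the norm of [S]. Indeed, one can make $\mu$ a probability measure by multiplying it by a positive density and dividing $a$ by that density. By Fubini's theorem, the integral of a measurable family of representations with integrable costs is again a representation, and its cost is the integral of the costs.

**Proposition 1.**

*(i) $C_c^\infty(\mathbb R^n)\subset\mathcal B(\mathbb R^n)$ for every $n$.*

*(ii) A Barron function on $\mathbb R^d$ or $\mathscr D$ that lies in some $L_p$, $p<\infty$, is bounded.*

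*(iii) If $h\in\mathcal B(\mathbb R^d)$ is bounded, then every representation of $h$ satisfies*

$$
h(x)=\int a\,[\sigma(w\cdot x+b)-\sigma(w\cdot x)]\,d\mu. \tag{4}
$$

*Moreover,*

$$
|x\cdot Dh(x)|\le\|h\|_{\mathcal B}\quad\text{for almost every }x. \tag{5}
$$

The proof is in Appendix B. Part (i) is known (cf. Ongie et al., 2020). Formula (4) comes from the splitting of a Barron function into bounded and one-homogeneous parts, due to E & Wojtowytsch (2022b).

### 2.2 Green's functions

Suppose that $\mathbf A$ and $q$ depend only on $t$. For $s<t$, let $Y_{s,t}$ be a centered Gaussian vector with covariance $2\int_s^t\mathbf A$. The Green's operator is

$$
G_{s,t}h(x)=e^{-\int_s^tq}\ \mathbb E\,h(x+Y_{s,t}).
$$

**Lemma 1** (Duhamel's formula). *If $g\in L_2(\mathbb R^d)$ and $f$ is bounded, then every weak solution of (1) satisfies*

$$
u(t)=G_{0,t}g+\int_0^tG_{s,t}f(s)\,ds\quad\text{almost everywhere in }\mathscr D. \tag{6}
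$$

The standard verification is in Appendix C.

## 3 Proof of the main theorems

### 3.1 Counterexamples: proof of part (a)

We use the classical device of choosing the solution first and solving for a coefficient.

**Lemma 2.** *For every integer $0\le m<(d+3)/2$, some $h_0\in C^m(\mathbb R^d)$ vanishes outside $B_1$ and does not belong to $\mathcal B(B_1)$.*

The threshold $(d+3)/2$ is known (Siegel & Xu, 2021; Mao et al., 2024). A direct proof is in Appendix D.

Take $h_0$ from Lemma 2 with $m=k+2$, and put

$$
H(x)=\int_0^2h_0(x-re_1)\,dr,\qquad h=D_1H=h_0-h_0(\cdot-2e_1).
$$

Both functions are $C^{k+2}$ and vanish outside $B_3$. Since $h=h_0$ on $B_1$, we have $h\notin\mathcal B(B_1)$.

For small $\delta>0$, let $\theta(t)=\delta\tanh t$ in the parabolic case and $\theta\equiv\delta$ in the elliptic case. With $v\in C_c^\infty(\mathbb R^d)$ chosen below, set

$$
u=v+\theta h,\qquad f=v-\Delta v,\qquad g=v.
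$$

Since $v$ is Barron, $u(t)\notin\mathcal B(B_1)$ whenever $\theta(t)\ne0$. It remains to choose coefficients for which $u$ solves the equation.

*Type (I).* Take $v=1$ on $B_4$, $\mathbf A=I$, and

$$
q=\frac{1+\theta\Delta h-\theta'h}{1+\theta h}.
$$

On $B_4$ we have $u=1+\theta h$, so $\partial_tu-\Delta u+qu=1=f$.

*Type (II).* Take $v=x_1$ on $B_4$ and $q=1$. Define $\mathbf A$ by the BFGS update formula from optimization:

$$
\mathbf A=I-\frac{\mathbf p\mathbf p^\top}{|\mathbf p|^2}+\frac{\mathbf r\mathbf r^\top}{\mathbf r\cdot\mathbf p},\qquad \mathbf p=e_1+\theta Dh,\qquad\mathbf r=\big(1+(\theta+\theta')H\big)e_1.
$$

This matrix is symmetric and $\mathbf A\mathbf p=\mathbf r$. On $B_4$ we have $Du=\mathbf p$, so

$$
\partial_tu-\operatorname{div}(\mathbf ADu)+u=\theta'h-(\theta+\theta')h+x_1+\theta h=x_1=f.
$$

For both types, $\mathbf A=I$, $q=1$ and $u=v$ outside $\overline{B_3}$, so the equation holds everywhere. The function $u$ is $C^2$ and compactly supported in $x$, and in the parabolic case $u(0)=g$. Hence it is the weak solution.

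As $\delta\to0$, we have $q\to1$ in $C^k$ and $\mathbf A\to I$ in $C^{k+1}$. For small $\delta$, the coefficients are therefore well defined and satisfy $\mathbf A\ge I/2$, $q\ge1/2$ and the required $\varepsilon$-bound. They are uniformly continuous because $h,H$ have compact support and $\theta,\theta',\theta''$ are bounded. $\square$

### 3.2 Barron norm estimates: proof of part (b)

**Lemma 3.** *Let $h:\mathbb R^d\to\mathbb R$ be bounded, with a representation of cost $K$. Let $Y$ be any nondegenerate centered Gaussian vector. Then $\mathbb E\,h(\cdot+Y)$ has a representation of cost at most $2K$.*

*Proof.* By (4), it suffices to represent the Gaussian average of $\sigma(w\cdot x+b)-\sigma(w\cdot x)$ at cost at most $2(\|w\|+|b|)$, measurably in $(w,b)$. If $w=0$, the average is the constant $\sigma(b)$, of cost at most $|b|$. Otherwise, let $\rho$ be the density of $w\cdot Y$. The average is then

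$$
\int_{\mathbb R}\big(\rho(r-b)-\rho(r)\big)\,\sigma(w\cdot x+r)\,dr. \tag{7}
$$

The weights in (7) contribute at most $2\|w\|$ to its cost.

For the biases, put $J(r)=r\rho(r)$. This function is odd. On $[0,\infty)$ it rises from $0$ to $(2\pi e)^{-1/2}$ and then decreases to $0$, whatever the variance. Its total variation is thus $4/\sqrt{2\pi e}<1$, and

$$
\int|r|\,|\rho(r-b)-\rho(r)|\,dr=\int|J(r-b)-J(r)+b\rho(r-b)|\,dr\le|b|\,\|J'\|_{L_1}+|b|\le2|b|.\qquad\square
$$

*Proof of Theorem 1(b).* The data are bounded by Proposition 1(ii), so Lemma 1 applies. Both sides of (6) are continuous, so they agree everywhere in $\mathscr D$. Since $q\ge0$, Lemma 3 gives $\|G_{0,t}g\|_{\mathcal B}\le2\|g\|_{\mathcal B}$.

Fix a representation of $f$ on $(0,t)\times\mathbb R^d$ of cost $K$, with neurons $\sigma(w_0s+w\cdot x+b)$. Treating $w_0s+b$ as the bias gives a representation of $f(s)$ of cost at most $(1+s)K$. The resulting formulas (7) are measurable in $s$. Hence the integral in (6) has a representation of cost at most

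$$
\int_0^t2(1+s)K\,ds=(2t+t^2)K.
$$

Take the infimum over representations of $f$. $\square$

*Proof of Theorem 2(b).* The function $u$ is a stationary weak solution of (1) with $g=u$, and $f$ is bounded. Apply (6) and let $t\to\infty$. Since $\|G_{0,t}u\|_{L_2}\le e^{-\kappa t}\|u\|_{L_2}$ and $G_{s,t}=G_{0,t-s}$, we obtain

$$
u=\int_0^\infty G_{0,s}f\,ds.
$$

Both sides are continuous. Applying Lemma 3 to a fixed representation of $f$ and taking the infimum gives $\|u\|_{\mathcal B}\le2\|f\|_{\mathcal B}\int_0^\infty e^{-\kappa s}\,ds$. $\square$

### 3.3 Necessity: proof of part (c)

We treat both equations together. Let $\mathcal N$ be $\mathcal P$ with zero initial data, or $\mathcal L$. In the elliptic case, omit $t$ and $\partial_t$ throughout. Since $d$ is fixed, we may assume that $\|\cdot\|$ is Euclidean.

For the parabolic case put

$$
\mathcal X=L_2(0,T;W_2^1(\mathbb R^n)),\qquad \mathcal E=\{V\in\mathcal X:\partial_tV\in\mathcal X',\ V(0)=0\}.
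$$

We use Lions' theorem (Lions & Magenes, 1972, Chapter 3). Suppose that $B(t;\cdot,\cdot)$ are uniformly bounded bilinear forms on $W_2^1(\mathbb R^n)$, measurable in $t$, with $B(t;V,V)\ge c\|V\|_{W_2^1}^2-c'\|V\|_{L_2}^2$ and $c>0$. Then $V\mapsto\partial_tV+B(t;V,\cdot)$ is an isomorphism from $\mathcal E$ onto $\mathcal X'$. In the elliptic case, $\mathcal E=\mathcal X=W_2^1(\mathbb R^n)$, and the corresponding statement with $c'=0$ is the Lax–Milgram theorem. With $n=d$ these theorems provide the weak solutions. Below, $\mathcal E$ and $\mathcal X$ refer to $n=1$.

**Step 1: Almost one-dimensional data have almost one-dimensional solutions.** Fix a unit vector $\omega$ and write $x=r\omega+z$ with $z\in\omega^\perp$. Choose $\phi\in C_c^\infty((0,T)\times\mathbb R)$ and $\chi\in C_c^\infty(\omega^\perp)$ with $0\le\chi\le1$ and $\chi(0)=1$. For $R\ge1$, solve

$$
\mathcal Nu_R=f_R:=\phi(t,r)\chi(z/R).
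$$

Let $e\perp\omega$ be a unit vector and $y=\pm Re$. Then $f_R(t,x+y)=f_1(t,r\omega+z/R\pm e)$. In a representation of $f_1$, this substitution does not lengthen the weights, and it changes each bias by at most $|w|$. It therefore at most doubles the cost.

The hypothesis for $\mathcal N^y$ now gives $\|u_R(t,\cdot+y)\|_{\mathcal B}\le K:=2C\|f_1\|_{\mathcal B}$. This function is in $L_2$, hence bounded. By (5),

$$
|(x\mp Re)\cdot Du_R(t,x)|\le K\quad\text{almost everywhere}.
$$

Combining the two signs yields

$$
|e\cdot Du_R|\le K/R. \tag{8}
$$

**Step 2: Passage to the limit.** Let $\zeta=e^{-\gamma|z|}$, with $\gamma=\sqrt{\lambda\kappa}/\Lambda$ in the elliptic case and $\gamma=1$ in the parabolic case. Testing with $\zeta u_R$ gives

$$
\frac12\frac d{dt}\int\zeta u_R^2+\int\zeta\big(\lambda|Du_R|^2+qu_R^2\big)\le\int\zeta\big(\gamma\Lambda|Du_R|+|\phi|\big)|u_R|.
$$

Apply Young's inequality, followed by Gronwall's in the parabolic case. Since $\zeta\phi^2$ is integrable, $u_R$ and $Du_R$ are bounded in $L_2(\zeta\,dx\,dt)$ uniformly in $R$.

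A subsequence converges weakly. By (8), its limit is a function $U(t,r)$ independent of $z$. Thus $U\in\mathcal X$, and $\mathcal NU=\phi$ in distributions in $(t,x)$. In the parabolic case, $U$ vanishes near $t=0$, because all $u_R$ vanish before the support of $\phi$ begins.

**Step 3: Averaging the coefficients.** Let $\eta\in C_c^\infty(\omega^\perp)$ be a probability density. Testing $\mathcal NU=\phi$ with products $\psi(t,r)\eta(z)$ gives

$$
\mathcal N_\eta U:=\partial_tU-(\alpha_\eta U')'+\beta_\eta U'+q_\eta U=\phi, \tag{9}
$$

where primes denote $r$-derivatives and

$$
\alpha_\eta=\int(\omega\cdot\mathbf A\omega)\,\eta\,dz,\qquad\beta_\eta=\int\mathbf A\omega\cdot D\eta\,dz,\qquad q_\eta=\int q\,\eta\,dz.
$$

In particular $U\in\mathcal E$. Each $\mathcal N_\eta:\mathcal E\to\mathcal X'$ is bounded.

By dilation, choose $\eta_0$ with $\|D\eta_0\|_{L_1}\le\gamma$. Then $\alpha_{\eta_0}\ge\lambda$ and $|\beta_{\eta_0}|\le\gamma\Lambda$, and in the elliptic case $q_{\eta_0}\ge\kappa$. So $\mathcal N_{\eta_0}$ is an isomorphism. The functions $\phi$ are dense in $\mathcal X'$, so the corresponding functions $U=\mathcal N_{\eta_0}^{-1}\phi$ are dense in $\mathcal E$. As $U$ does not depend on $\eta$, equation (9) implies $\mathcal N_\eta=\mathcal N_{\eta_0}$ on $\mathcal E$.

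Write the difference of these operators as $V\mapsto-(\tilde\alpha V')'+\tilde\beta V'+\tilde qV$. It annihilates all test functions and hence, by locality, the functions $1$, $r$ and $r^2$. This gives in turn $\tilde q=0$, $\tilde\alpha'=\tilde\beta$ and $\tilde\alpha=0$. Thus $q_\eta$ and $\alpha_\eta$ do not depend on $\eta$. Comparing $\eta$ with its translates, we obtain in distributions

$$
e\cdot Dq=0,\qquad e\cdot D(\omega\cdot\mathbf A\omega)=0\qquad\text{whenever }e\perp\omega. \tag{10}
$$

**Step 4: Varying the direction.** Since $d\ge2$ and $\omega$ is arbitrary, (10) gives $Dq=0$. In any orthonormal coordinates, apply (10), by homogeneity, to $\omega=e_1+\tau e_2$ and $e=\tau e_1-e_2$:

$$
(\tau D_1-D_2)(a^{11}+2\tau a^{12}+\tau^2a^{22})=0\qquad(\tau\in\mathbb R).
$$

The coefficients of $1$ and $\tau$ give $D_2a^{11}=0$ and $D_1a^{11}=2D_2a^{12}$. Hence $D_2^2a^{12}=0$. Since $a^{12}$ is bounded, $D_2a^{12}=0$, and so $D_1a^{11}=0$.

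The other spatial derivatives of $a^{11}$ vanish by (10). Thus $e_1\cdot\mathbf Ae_1$ is independent of $x$ for every unit vector $e_1$. By symmetry, so is $\mathbf A$. $\square$

## 4 Conclusion and future works

The theorems of [S] fail for VMO coefficients. They hold, with better constants, for coefficients independent of $x$. Two questions are not settled here.

- Part (c) uses the fact that the whole-space norm charges for biases. On a fixed ball, positive results for variable coefficients remain possible, although by (a) no fixed finite smoothness suffices in all dimensions. Which conditions give bounds polynomial in $d$?
- What is the best constant in Lemma 3?

## References

[S] *Representation of solutions of second-order linear equations in Barron space via Green's functions.* Manuscript.

A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

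Z. Chen, L. Huang, M. Yang and S. Zhou (2026). Regularity of second-order elliptic PDEs in spectral Barron spaces. arXiv:2602.19381.

Z. Chen, J. Lu and Y. Lu (2021). On the representation of solutions to elliptic PDEs in Barron spaces. *NeurIPS*. arXiv:2106.07539.

W. E, C. Ma and L. Wu (2022). The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.* 55.

W. E and S. Wojtowytsch (2022a). Some observations on high-dimensional partial differential equations with Barron data. *PMLR* 145, 253–269. arXiv:2012.01484.

W. E and S. Wojtowytsch (2022b). Representation formulas and pointwise properties for Barron functions. *Calc. Var. PDE* 61. arXiv:2006.05982.

S. Ji and X. Wang (2026). Variable-coefficient parabolic equations and finite-horizon Hamilton–Jacobi–Bellman equations in augmented spectral Barron spaces. arXiv:2609.00529.

T. Jin, V. Maz'ya and J. Van Schaftingen (2009). Pathological solutions to elliptic problems in divergence form with continuous coefficients. arXiv:0904.1674.

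J.-L. Lions and E. Magenes (1972). *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I. Springer.

T. Mao, J. W. Siegel and J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

G. Ongie, R. Willett, D. Soudry and N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*. arXiv:1910.01635.

J. W. Siegel and J. Xu (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

S. Wojtowytsch (2026). Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100.

## A Notations

| Symbol | Meaning |
|---|---|
| $B_R$ | Open ball of radius $R$ about the origin |
| $D$, $D_i$ | Spatial gradient and partial derivatives |
| $u(t)$ | The function $u(t,\cdot)$ |
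| $a^{ij}$ | Entries of $\mathbf A$ |
| $q$, $\kappa$ | The quantities called $d(\cdot)$ and $d_{\min}$ in [S] |
| $W_2^1$ | Functions in $L_2$ with gradient in $L_2$ |
| $V_2(\mathscr D)$ | $L_\infty(0,T;L_2(\mathbb R^d))\cap L_2(0,T;W_2^1(\mathbb R^d))$ |
| $\mathcal B$ | Barron space on the whole domain of the function |
| $\hat v(\xi)$ | $\int v(x)e^{-i\xi\cdot x}\,dx$ |

## B Proof of Proposition 1

(i) Let $v\in C_c^\infty(\mathbb R^n)$, and first let $n$ be odd. Fourier inversion in polar coordinates gives

$$
v(x)=\int_{S^{n-1}}F_\omega(\omega\cdot x)\,d\omega,\qquad F_\omega(r)=\frac1{2(2\pi)^n}\int_{\mathbb R}\tau^{n-1}\hat v(\tau\omega)e^{i\tau r}\,d\tau.
$$

The functions $F_\omega$ are real and Schwartz, uniformly in $\omega$. Substituting $F_\omega(r)=\int F_\omega''(b)\sigma(r-b)\,db$ gives a representation of finite cost. For even $n$, write $v$ as the restriction of a function in $C_c^\infty(\mathbb R^{n+1})$.

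(ii) Since $\sigma$ is Lipschitz, so is every Barron function. If a Lipschitz function is unbounded, it is arbitrarily large on the intersection of some unit ball with its domain. On $\mathbb R^d$ or $\mathscr D$, these intersections, with centers in the domain, have measure bounded below. Such a function is not in $L_p$.

(iii) As $r\to\infty$, the quotient $h(rx)/r$ tends to $\int a\,\sigma(w\cdot x)\,d\mu$. It also tends to $0$, because $h$ is bounded. This proves (4).

For fixed $\alpha,b$, the derivative of $r\mapsto\sigma(r\alpha+b)-\sigma(r\alpha)$ has modulus at most $|\alpha|$ and vanishes when $|r\alpha|>|b|$. This function is therefore $|b|$-Lipschitz on $[1,\infty)$. By (4),

$$
|h(rx)-h(x)|\le(r-1)\|h\|_{\mathcal B}\qquad(r\ge1).
$$

Letting $r\downarrow1$ proves (5) at every point where $h$ is differentiable, hence almost everywhere. $\square$

## C Proof of Lemma 1

Fix a time $t$ at which (2) holds, and let $\varphi\in C_c^\infty(\mathbb R^d)$. Put $\Phi(s)=G_{s,t}\varphi$ and $\Phi(t)=\varphi$, so that

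$$
\hat\Phi(s,\xi)=\hat\varphi(\xi)\exp\Big(-\int_s^t\big(\xi\cdot\mathbf A(\tau)\xi+q(\tau)\big)\,d\tau\Big).
$$

Thus $\Phi$ is Lipschitz in $s$ with values in the Schwartz space, and $\partial_s\Phi=-\operatorname{div}(\mathbf AD\Phi)+q\Phi$ for almost every $s$. By mollifying in $s$ and cutting off in $x$, we may use $\Phi$ in (2). The double integral on the left then vanishes, leaving

$$
\int u(t)\varphi=\int g\,G_{0,t}\varphi+\int_0^t\!\!\int f(s)\,G_{s,t}\varphi.
$$

The operators $G_{s,t}$ are convolutions with even kernels, and $\varphi$ is arbitrary. This gives (6). $\square$

## D Proof of Lemma 2

We use the relation between Laplacians of networks and hyperplane integrals from Ongie et al. (2020). Fix a nonzero real $\chi\in C_c^\infty(B_1)$, and let $\psi_N=\chi e^{iN|x|^2}$ for $N\ge1$.

First we bound the integrals of $\psi_N$ over hyperplanes. Fourier inversion for $\chi e^{|x|^2}$ gives

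$$
\chi(x)=e^{-|x|^2}\int e^{i\xi\cdot x}\nu(\xi)\,d\xi,\qquad \nu\in L_1(\mathbb R^d).
$$

Let $\Pi$ be an affine hyperplane, $x_0$ its point nearest the origin, and $\xi'$ the component of $\xi$ parallel to $\Pi$. With $\alpha=1-iN$, the Gaussian integral formula gives

$$
\Big|\int_\Pi e^{i\xi\cdot x-\alpha|x|^2}\,dS\Big|=e^{-|x_0|^2}\Big|\frac\pi\alpha\Big|^{\frac{d-1}2}e^{-\frac14|\xi'|^2\operatorname{Re}(1/\alpha)}\le\Big(\frac\pi N\Big)^{\frac{d-1}2}.
$$

Hence $|\int_\Pi\psi_N\,dS|\le C_0N^{-(d-1)/2}$, uniformly in $\Pi$.

The distribution $\Delta\sigma(w\cdot x+b)$ is $|w|$ times surface measure on $\{w\cdot x+b=0\}$, and is zero if $w=0$. Therefore the functionals

$$
\ell_N(h)=N^{\frac{d-1}2}\int h\,\Delta\psi_N
$$

satisfy $|\ell_N(h)|\le C_0\|h\|_{\mathcal B(B_1)}$ for all $N$.

Let $Z$ be the Banach space of real $C^m$ functions on $\mathbb R^d$ that vanish outside $B_1$. Suppose that every element of $Z$ belongs to $\mathcal B(B_1)$. The uniform boundedness principle then gives $|\ell_N(h)|\le C_1\|h\|_{C^m}$ on $Z$, with $C_1$ independent of $N$. Applying this to the real and imaginary parts of $\overline{\psi_N}$ yields $|\ell_N(\overline{\psi_N})|\le C_2N^m$. On the other hand,

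$$
|\ell_N(\overline{\psi_N})|=N^{\frac{d-1}2}\int|D\psi_N|^2\ge4N^{\frac{d+3}2}\int|x|^2\chi^2.
$$

Since $m<(d+3)/2$, this is a contradiction for large $N$. $\square$
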